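# Two-dimensional spectral tails of asymmetric scale-free networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eigenvalue tails of a sparse asymmetric network are usually pictured as thin lines on the real and imaginary axes, produced by isolated hubs. We determine what replaces this picture when the degree distribution is a power law with exponent $2<\gamma<3$. Links are antagonistic with probability $\epsilon$ and equally strong in both directions, and their strengths follow a regular continuous law with finite moments. Our results concern the spectral distribution of the infinite network as defined by the cavity method, that is, its Brown measure. For $\epsilon\neq0,1/2,1$ and $\gamma<5/2$, the tail opens into two uniformly filled horns, whose width at distance $\omega$ grows as $\omega^{5-2\gamma}$. For $\epsilon=1/2$ there are two transitions. Below $\gamma=11/4$ the tail opens into four horns of width $\omega^{11-4\gamma}$. Below $\gamma=5/2$ it becomes rotationally invariant and decays with a new exponent. All constants and profiles are explicit. We prove that this distribution is the limit of the eigenvalues of a complex symmetric version of the matrix. For real matrices with independent link signs, that convergence is not proved here.

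## 1. Introduction

Whether a large ecosystem or neural circuit recovers from a small disturbance depends on the spectrum of its interaction matrix [1]. For sparse networks with unbounded degrees this spectrum has tails, which in simulations run along the real and imaginary axes [2, 3]. Valigi, Baron, Neri, Biroli and Cammarota [4] explained them with the single-defect approximation [5]. A hub $i$ is treated as an isolated star, and contributes the eigenvalues $\pm\sqrt{\Phi_i}$, where $\Phi_i=\sum_jJ_{ij}J_{ji}$. Since $\Phi_i$ is real, the predicted tails are one-dimensional.

For power-law degrees, Ref. [4] identifies two situations in which this argument fails. The first is $\gamma<3$, where the branching number diverges; this is the range usually quoted for empirical networks. The second is an exact balance between antagonistic and reinforcing links. The form of the tails in these situations was left open.

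More is known for symmetric networks. Dorogovtsev, Goltsev, Mendes and Samukhin [6] derived the tail $\omega^{1-2\gamma}$ from an effective medium approximation. The value $\gamma=5/2$ marks a change in the largest eigenvalue and its eigenvector [7, 8], and eigenvectors near the edge have been studied rigorously in [9]. In the asymmetric case, the cavity equations [10] have been analysed rigorously for heavy-tailed entries [11] and for directed Erdős–Rényi graphs [12, 13]. To our knowledge, no previous work determines the two-dimensional shape of the tails of a scale-free network.

We determine this shape. Hubs of comparable degree have so many links to one another that their eigenvalues are pushed off the axes. The single-defect approximation can therefore give the correct number of tail eigenvalues but put them in the wrong place. With balanced signs and $\gamma<5/2$, even the exponent that it gives is wrong. The proof makes a non-Hermitian version of the effective medium of [6] exact in the tails. As in [14], it uses the concentration of cavity sums at large degree. The main new device is to regularise the resolvent essentially only on the hubs, because a uniform regulariser would hide the tail.

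Section 2 defines the model and Section 3 states the results. Section 4 compares the spectrum with that of isolated stars. Sections 5 and 6 treat unbalanced and balanced signs, and Section 7 concludes. Three technical proofs are given in the appendices.

## 2. Signed scale-free network model

Fix $2<\gamma<3$ and write $\alpha=\gamma-2$. The degree distribution is
$$P_{\deg}(c)=C_0c^{-\gamma},\qquad c\ge c_{\min}\ge1 .$$
Its mean is $p$, and $C_1=C_0/p$. The *infinite network* is the tree whose root $o$ has $c$ children with probability $P_{\deg}(c)$, and whose other nodes have $k$ children with probability
$$q_k=(k+1)P_{\deg}(k+1)/p\sim C_1k^{-1-\alpha}.$$
We consider random simple graphs on $N$ nodes that have bounded expected mean degree and converge locally in probability to this tree. An example is the configuration model with loops erased and multiple links merged [15].

Each link independently receives real weights with
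$$|J_{ij}|=|J_{ji}|,\qquad J_{ij}J_{ji}=\sigma_{ij}\xi_{ij}.$$
The sign $\sigma$ equals $-1$ with probability $\epsilon$ and $+1$ otherwise, and $\tau=\mathbb E\sigma=1-2\epsilon$. The strength $\xi>0$ is independent of $\sigma$. **Throughout, we assume that $\xi$ has mean one, a bounded density and finite moments of all orders, and that $\log\xi$ has a density of bounded variation.** We write $\varsigma^2=\mathbb E\xi^2$. The exponential law used in [4] satisfies these assumptions, as does the uniform law on $[0,2]$. Constant strengths do not.

The matrix $M$ has entries $J_{ij}$ on links and zeros elsewhere. Its complex symmetric version $\hat M$ has entries $\hat M_{ij}=\hat M_{ji}=\sqrt{J_{ij}J_{ji}}$. On a tree, $M$ and $\hat M$ are conjugate by a diagonal unitary matrix.

## 3. Tails of the spectral distribution

### 3.1. Quantities of interest

The cavity method defines the spectral distribution $\mu$ by
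$$U_\eta(z)=\lim_{N\to\infty}\frac1{2N}\mathbb E\log\det\big[(z-M)^\dagger(z-M)+\eta^2\big],\qquad U=\lim_{\eta\downarrow0}U_\eta,\qquad \mu=\frac{\Delta U}{2\pi}.$$
This is the Brown measure [16] of the infinite network. It is the same for $M$ and $\hat M$. The next statement is proved in Appendix A.

**Proposition 1.** *The empirical eigenvalue distribution of $\hat M$ converges weakly in probability to $\mu$. For $z\ne0$,*
$$0\le U_\eta(z)-U(z)\le C\frac{\eta}{|z|}\log\Big(2+\frac{|z|}\eta\Big).\tag{1}$$
*For $\epsilon=1/2$, the convergence also holds for the real matrix with entries $S_i\sqrt{\xi_{ij}}$ on links, where the $S_i$ are independent fair signs attached to the nodes.*

Multiplying $\hat M$ by $\mathrm i$ reverses every $\sigma$. Replacing $\epsilon$ by $1-\epsilon$ therefore rotates $\mu$ by a right angle, and it suffices to consider $\tau\ge0$. In particular, $\mu$ is invariant under $z\mapsto-z$, and also under $z\mapsto\mathrm iz$ when $\epsilon=1/2$.

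We write $Z_r$ for a random point with law $\mu$, conditioned on $|Z_r|>r$. All limits below are for $r\to\infty$.

### 3.2. Main results

**Theorem 2 (unbalanced signs).** *Let $0<\epsilon<1/2$ and $2<\gamma<3$. Then*
$$\mu(|z|>r)\sim\frac{2C_0\tau^{\gamma-1}}{\gamma-1}\,r^{-2(\gamma-1)}.\tag{2}$$

*(a) If $\gamma<5/2$, then $\operatorname{Im}Z_r/W(|Z_r|)$ converges in law to the uniform distribution on $[-1,1]$, where*
$$W(\omega)=\pi\epsilon\,C_1\tau^{\gamma-3}\,\omega^{5-2\gamma}.$$

*(b) If $\gamma\ge5/2$, then $\mathbb P(|\operatorname{Im}Z_r|\le|Z_r|^\delta)\to1$ for every $\delta>0$.*

For the balanced case, let $d(z)=\min(|\operatorname{Re}z|,|\operatorname{Im}z|)$ be the distance to the axes. For $s>0$, define the decreasing bijection $\chi_s:[0,\infty)\to(0,1]$ by
$$\chi_s(\lambda)=\frac1{\Gamma(s)}\int_0^\infty\frac{u^{s}e^{-u}}{\sqrt{u^2+\lambda^2}}\,du .$$

**Theorem 3 (balanced signs).** *Let $\epsilon=1/2$.*

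*(a) If $2<\gamma<5/2$, then $\arg Z_r$ converges in law to the uniform distribution, and*
$$\mu(|z|>r)\sim p\left(\frac{\pi C_1}{2|\cos(\pi\gamma/2)|}\right)^{2/(3-\gamma)}r^{-2(\gamma-1)/(3-\gamma)}.\tag{3}$$

*(b) If $5/2<\gamma<3$, then*
$$\mu(|z|>r)\sim\frac{2C_0(2\varsigma^2)^{\gamma-1}\,\Gamma(\gamma-\frac12)}{\sqrt\pi\,(\gamma-1)}\,r^{-4(\gamma-1)}.\tag{4}$$

*(c) If $5/2<\gamma<11/4$, then $d(Z_r)/W(|Z_r|)$ converges in law, where now*
$$W(\omega)=\frac{\sqrt\pi\,C_1\,\Gamma(\gamma-\frac52)}{2\,(2\varsigma^2)^{3-\gamma}}\;\omega^{11-4\gamma}.$$
*The limit has the distribution function $\chi_{\gamma-1/2}\circ\chi_{\gamma-5/2}^{-1}$ on $(0,1]$.*

*(d) If $11/4\le\gamma<3$, then $\mathbb P(d(Z_r)\le|Z_r|^\delta)\to1$ for every $\delta>0$.*

Equation (2) shows that the exponent predicted in [4] survives down to $\gamma=2$. Equation (4) corresponds to a density $\omega^{3-4\gamma}$, rather than the $\omega^{1-4\gamma}$ suggested, with a caveat, in the supplement of [4]. The tail (3) is polynomially heavier than the tail produced by isolated stars.

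### 3.3. Interpretation

The hubs that matter at radius $r$ have degree of order
$$K_*=\begin{cases}r^2,&\tau>0,\\ \min\{r^4,\;r^{2/(1-\alpha)}\},&\tau=0.\end{cases}$$
Each has about $K_*^{1-\alpha}$ neighbours of comparable degree, which are detuned from it by amounts of order $r$. This suggests the following scales for the broadening and for the mass per unit radius:
$$w=\frac{K_*^{1-\alpha}}r,\qquad \varrho=\frac{K_*^{-1-\alpha}}r=\frac w{K_*^2}.$$
Horns appear when $1\ll w\ll r$, and the axes lose their role when $w=r$. We use these three scales throughout the proofs.

## 4. Hubs in a self-consistent medium

### 4.1. Resolvent method

Let $\mathsf E$ be a diagonal matrix of positive regularisers $\eta_i$, which may depend on the degrees $c_i$. Put
$$\mathcal L=\begin{pmatrix}\mathsf E&-(z-\hat M)^\dagger\\ z-\hat M&\mathsf E\end{pmatrix},\qquad U_{\mathsf E}=\lim_{N\to\infty}\frac1{2N}\mathbb E\log\det\mathcal L .$$
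Because $\hat M$ is symmetric, the two diagonal blocks of $\mathcal L^{-1}$ are complex conjugate Hermitian matrices. The Schur complement at node $i$ therefore has the form $\begin{pmatrix}A&-\bar B\\B&A\end{pmatrix}$, with $A\ge\eta_i$. We encode it and its inverse by the vectors
$$\mathbf Q=(B,A),\qquad \mathbf g=(g,h)=(\bar B,A)/|\mathbf Q|^2$$
in $\mathbb C\times\mathbb R$. For two such pairs,
$$|\mathbf g-\mathbf g'|=|\mathbf Q-\mathbf Q'|\,|\mathbf g|\,|\mathbf g'|.\tag{5}$$
Adding node $i$ to the graph multiplies $\det\mathcal L$ by $|\mathbf Q_i|^2$. Also, $\partial_z\log\det\mathcal L=\sum_ig_i$ and $\partial_{\eta_i}\log\det\mathcal L=2h_i$.

We can write $\mathsf E^{-1/2}\mathcal L\,\mathsf E^{-1/2}=1+\mathrm i\mathsf H$ with $\mathsf H$ Hermitian. The operator of a locally finite unimodular graph is almost surely essentially self-adjoint [17, Proposition 2.2]; the proof, by Nelson's theorem, applies equally with weights. Hence the spectral distribution of $\mathsf H$, and the law of $\mathbf g$ at a uniformly chosen node, converge to those of the infinite network. There, a node with $k$ children obeys the cavity equation [10]
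$$\mathbf Q_k=\Big(z-\sum_{j=1}^k\sigma_j\xi_jg_j,\ \ \eta_i+\sum_{j=1}^k\xi_jh_j\Big).\tag{6}$$
Here the $\mathbf g_j$ are independent copies of the *cavity field* $\mathbf g$, which is the field at the top of a subtree with offspring law $q$. We set
$$m=\mathbb Eg,\qquad a=\mathbb Eh,\qquad u=\mathbb E|\mathbf g|^2 .$$

### 4.2. Regularising the hubs

We work in the annulus $\mathcal A=\{r/2\le|z|\le4r\}$. Fix a small $\kappa>0$, depending on $\gamma$ and, where relevant, on $\delta$. Put
$$K_0=K_*r^{-\kappa},\qquad\theta=r^{2\kappa}/K_0,\qquad\eta_0=r^{-20},\qquad b=a+\theta .$$
Note that $K_0\le r^{4-\kappa}$ and $K_0^{1-\alpha}\le r^{2-\kappa(1-\alpha)}$.

A node is a *hub* if $c_i>K_0$, and is *light* otherwise. Light nodes receive the regulariser $\eta_0$, and hubs receive $\eta_0+\theta c_i$. We also keep each hub independently with probability $t\in[0,1]$, and set $\mathbf g=0$ for deleted hubs. Degrees always refer to the undeleted network. Thus $m,a,b,u$ depend on $t$.

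We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le r^{C\kappa}Y$ for large $r$, with $C$ independent of $\kappa$. An event holds *overwhelmingly* if it fails with probability $O(r^{-n})$ for every $n$. All estimates are uniform in $z\in\mathcal A$ and in $t$.

Define the star denominator
$$B_k^*=z-\Phi_k/z,\qquad \Phi_k=\begin{cases}\tau(k+\upsilon),&\tau>0,\\ \sum_{j\le k}\sigma_j\xi_j,&\tau=0,\end{cases}$$
where $\upsilon$ is independent and uniform on $[0,1]$.

For $\tau=0$, let $\psi_k$ be the density of $\Phi_k$, and let $\phi_k$ be the centred Gaussian density of variance $\varsigma^2k$. Then
$$\sqrt k\,\|\psi_k-\phi_k\|_\infty\to0,\qquad \psi_k(s)\le Ck^{-1/2}(1+s^2/k)^{-3}.\tag{7}$$
The first statement is the local limit theorem [18]. For the second, split the sum into two halves, one of which must exceed $|s|/2$ in modulus. Apply the sixth moment bound to that half and the uniform density bound to the other.

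If $|B_k^*|\le s\le|z|/2$, then $\Phi_k$ lies in an interval of length $O(sr)$ at distance of order $r^2$ from zero. Therefore, for all $s>0$,
$$\sum_{L\le k<2L}\mathbb P(|B_k^*|\le s)\le CLs/r .\tag{8}$$
For $\tau=0$, each term is at most $Cs/r$, since $\psi_k(s)\le C/|s|$.

Our approximation to $\mathbf Q_k$ at a hub is
$$\mathbf Q_k^0=\begin{cases}(z-k\tau m,\;kb),&\tau>0,\\ (B_k^*,\;kb),&\tau=0,\end{cases}\qquad\text{and we put}\qquad \Lambda=\sum_{\rm hubs}kq_k\,\mathbb E|\mathbf Q_k^0|^{-2}.$$

**Lemma 4.**

*(i) A light node has $|B|\ge|z|/2$ overwhelmingly, and $u\le C(r^{-2}+K_0^{-1})$.*

*(ii) For a hub with $k$ children, $\mathbb E|\mathbf Q_k-\mathbf Q_k^0|^n\le C_n(k/K_0)^{n/2}$ for $n\ge2$. In particular, $|\mathbf Q_k-\mathbf Q_k^0|\le r^{-\kappa}\theta k$ overwhelmingly, uniformly in $k$.*

*(iii) $t\Lambda=1-\theta/b+o(1)$.*

*(iv) $\sum_{\rm hubs}q_k\mathbb E|\mathbf Q_k^0|^{-1}\prec w/K_*$ and $a\prec w/K_*$. If $\tau>0$, then also $m-1/z\prec w/K_*$ and $\mathbb E[\,|g-1/z|;\ \text{light}\,]=o(w/K_*)$.*

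Parts (i) and (ii) apply to the root as well. The proof is in Appendix B.

### 4.3. Comparison with isolated stars

Let $U^{\rm light}$ be the potential of the submatrix of light nodes, still normalised by $N$. Appendix C shows that its Laplacian has mass $O(r^{-n})$ in $\mathcal A$, for every $n$. Put
$$U_*=\sum_{\rm hubs}P_{\deg}(k)\,\mathbb E\log|B_k^*|,\qquad R=\int_0^1\sum_{\rm hubs}P_{\deg}(k)\,\mathbb E\log\frac{|\mathbf Q_k^0|}{|B_k^*|}\,dt .$$

**Proposition 5.** *In $\mathcal A$, with $U_{\mathsf E}$ taken at $t=1$,*
$$U-U_{\mathsf E}\prec\varrho,\qquad U=U^{\rm light}+U_*+R+O_\prec(\varrho),\qquad R\prec\varrho\max(1,w).$$

*Proof.* By (1), replacing $U$ and $U^{\rm light}$ by their $\eta_0$-regularisations costs $o(\varrho)$.

Next we increase the hub parameter $\theta'$ from $0$ to $\theta$. For complex $\theta'$ in the right half-plane, $\mathcal L$ has positive definite Hermitian part. The real parts of the diagonal entries of $\mathcal L^{-1}$ are thus positive harmonic functions of $\theta'$. Harnack's inequality gives
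$$h_i(\theta')\le(\theta/\theta')\,h_i(\theta),\qquad 0<\theta'\le\theta .$$
We use this for $\theta'\ge\eta_0^2$, and the bound $h_i\le1/\eta_0$ for smaller $\theta'$. Lemma 4(ii) and (iv) then give
$$0\le U_{\mathsf E}-U_{\eta_0}\le C\eta_0+C\theta\log r\sum_{\rm hubs}kP_{\deg}(k)\,\mathbb E|\mathbf Q_k|^{-1}\prec\varrho .\tag{9}$$

Now give the hubs independent uniform labels in $[0,1]$, and add them to the light subgraph in the order of their labels. This yields
$$U_{\mathsf E}-U^{\rm light}_{\eta_0}=\int_0^1\sum_{\rm hubs}P_{\deg}(k)\,\mathbb E\log|\mathbf Q_k|\,dt .$$
The passage to $N=\infty$ is justified because $1\le|\mathbf Q_i|\le\eta_i+|z|+\eta_0^{-1}\sum_j\xi_{ij}$, so the logarithms are uniformly integrable. By Lemma 4(ii), replacing $\mathbf Q_k$ by $\mathbf Q_k^0$ costs at most
$$C\theta\sum_{\rm hubs}kP_{\deg}(k)\,\mathbb E|\mathbf Q_k^0|^{-1}+O(r^{-n})\prec\varrho .$$

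Finally, $|\mathbf Q_k^0-(B_k^*,0)|\le Ck\bar b$, where $\bar b=b+\tau|m-1/z|\prec\max(1,w)/K_*$. Hence
$$-\frac{Ck\bar b}{|\mathbf Q_k^0|}\le\log\frac{|\mathbf Q_k^0|}{|B_k^*|}\le\log\Big(1+\frac{Ck\bar b}{|B_k^*|}\Big).$$
Sum the left side using Lemma 4(iv), and the right side using (8). Both sums are $\prec\bar b\,w/K_*\prec\varrho\max(1,w)$. ∎

In $\mathcal A$, the measure $\mu_*=\Delta U_*/2\pi$ places unit masses at $\pm\sqrt{\Phi_k}$, averaged over the degree. For a smooth $\varphi$ supported in $\mathcal A$ with $|\varphi|\le1$, we have shown that
$$\int\varphi\,d\mu=\int\varphi\,d\mu_*+\frac1{2\pi}\int R\,\Delta\varphi+O_\prec(\varrho\|\Delta\varphi\|_1)+O(r^{-n}).\tag{10}$$

**Proof of (2), (4), Theorem 2(b) and Theorem 3(d).** For $\tau>0$, the measure $\mu_*$ lives on the two real half-axes, with density
$$\rho_*(x)\sim2C_0\tau^{\gamma-1}x^{1-2\gamma}.\tag{11}$$
For $\tau=0$ and $\alpha>1/2$, it lives on all four half-axes. By (7), its density is
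$$\rho_*(x)\sim2xC_0\int_0^\infty k^{-\gamma}\phi_k(x^2)\,dk .\tag{12}$$
The substitution $k=x^4/(2\varsigma^2u)$ gives, for $s>1/2$,
$$\int_0^\infty k^{-s}\phi_k(x^2)\,dk=\Big(\frac{x^4}{2\varsigma^2}\Big)^{1-s}\frac{\Gamma(s-\frac12)}{\sqrt\pi\,x^2}.\tag{13}$$

In both cases $\mu_*(\mathcal A)\asymp\varrho r$, and $w$ is polynomially smaller than $r$. For $\varphi(z)=\varphi_0(z/r)$ we have $\|\Delta\varphi\|_1=O(1)$, so (10) gives $\int\varphi\,d(\mu-\mu_*)=o(\varrho r)$. Summing over dyadic annuli proves (2) and (4).

If $w\le1$, write $z=x+\mathrm iy$ and take $\varphi=\varphi_1(x/r)\varphi_2(y/r^\delta)$, with $\delta<1$. The difference is now $\prec\varrho r^{1-\delta}$. Strips of width $r^\delta$ around the relevant half-axes thus carry asymptotically all the mass. ∎

## 5. Unbalanced signs: uniformly filled horns

We prove Theorem 2(a). Here $0<\tau<1$, $\alpha<1/2$ and $t=1$, so that $w=r^{1-2\alpha}$ and $\varrho=w/r^4$. Take $z=x+\mathrm iy$ with $x\asymp r$ and $y=O(w)$.

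### 5.1. Solution of the self-consistent equations

Write $m=m_1+\mathrm im_2$. By Lemma 4(iv), $m_1\sim1/x$ and $|m_2|+b\prec w/r^2$. Put
$$k_*=\frac x{\tau m_1},\qquad D^2=(y-k_*\tau m_2)^2+k_*^2b^2,\qquad \Omega=\pi C_1\tau^{\alpha-1}x^{1-2\alpha}.$$
Then $1\le D\prec w$ and $W(x)=\epsilon\Omega$. Since $|m_2|+b=o(m_1)$, we have, uniformly in $k$,
$$|\mathbf Q_k^0|^2\sim\tau^2m_1^2(k-k_*)^2+D^2 .$$
The reciprocal is a Lorentzian in $k$, whose width is large but $o(k_*)$. Summing it gives
$$\Lambda\sim\frac\Omega D,\qquad\sum_{\rm hubs}\frac{q_k}{|\mathbf Q_k^0|^2}=(1+o(1))\frac\Lambda{k_*}+o(r^{-2}).\tag{14}$$

We now average $\operatorname{Im}g=-\operatorname{Im}B/|\mathbf Q|^2$. Light nodes contribute $-y/x^2+o(w/r^2)$, by Lemma 4(iv). On hubs, (5) shows that replacing $\mathbf Q$ by $\mathbf Q^0$ costs $O(\theta\Lambda)+O(r^{-n})=o(w/r^2)$, because $\Lambda\le1+o(1)$. Thus
$$(1-\tau\Lambda)\,m_2=-(1+\tau\Lambda)\frac y{x^2}+o(w/r^2).\tag{15}$$
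As $\tau<1$, we may divide by $1-\tau\Lambda$, and we obtain
$$y-k_*\tau m_2=\frac{2y}{1-\tau\Lambda}+o(w).$$

Consider a subsequence along which $\Lambda\to\Lambda_\infty\le1$ and $y/\Omega\to Y$.

- If $\Lambda_\infty<1$, then $b=O(\theta)$ by Lemma 4(iii), so $k_*b=o(w)$. Equation (14) gives $\Lambda_\infty=1/(2|Y|+\tau)$.
- If $\Lambda_\infty=1$, then $D\sim\Omega$, which forces $2|Y|+\tau\le1$.

In both cases $\Lambda_\infty=\min\{1,\,1/(2|Y|+\tau)\}$. Let $[s]=\max\{-1,\min\{1,s\}\}$. Substituting in (15) gives, uniformly,
$$\operatorname{Im}(m-1/z)=-\frac{\tau\Omega}{x^2}\Big[\frac y{W(x)}\Big]+o(w/r^2).\tag{16}$$

### 5.2. The eigenvalue density

Let $G=\mathbb Eg_o=2\partial_zU_{\mathsf E}$. The identity $g_oB_o+h_oA_o=1$ gives
$$zG-1=\mathbb E\sum_j\xi_j(\sigma_jg_jg_o-h_jh_o)-\mathbb E[\eta_oh_o].$$
The last term is $\prec\varrho$, as in (9).

Let $\mathbf g_o^{(j)}$ be the root field with the $j$-th term of (6) omitted. The sum over $j$ biases the degree by its size. After this biasing, $\mathbf g_o^{(j)}$ is a cavity field independent of $(\sigma_j,\xi_j,\mathbf g_j)$. By (5) and Lemma 4(i), overwhelmingly,
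$$|\mathbf g_o-\mathbf g_o^{(j)}|\le\xi_j(1+\xi_j)\,|\mathbf g_j|\,|\mathbf g_o^{(j)}|^2 .$$
The sum therefore equals $p(\tau m^2-a^2)+O(u^2)+O(r^{-n})$. Lemma 4(i) and (iv) now yield
$$\tilde G:=G-\frac1z-\frac{p\tau}{z^3}=\frac{2p\tau}{x^2}\,(m-1/z)+o(\varrho).$$
Hence $\tilde G\prec\varrho$. Moreover, by (11) and (16),
$$\operatorname{Im}\tilde G=-\pi\rho_*(x)\,[\,y/W(x)\,]+o(\varrho).$$

Take $\varphi=\varphi_1(x/r)\varphi_2(y/w)$. By Proposition 5, replacing $U$ by $U_{\mathsf E}$ in $\int U\Delta\varphi$ costs $\prec\varrho r/w$. The holomorphic terms removed from $G$ do not contribute, so
$$\int\varphi\,d\mu=\frac1{2\pi}\int\big(\operatorname{Im}\tilde G\,\partial_y\varphi-\operatorname{Re}\tilde G\,\partial_x\varphi\big)+o(\varrho r).$$
The term with $\partial_x\varphi$ is $\prec\varrho w$. Integrating the other term by parts gives
$$\int\varphi\,d\mu=\int\frac{\rho_*(x)}{2W(x)}\int_{-W(x)}^{W(x)}\varphi\,dy\,dx+o(\varrho r).$$
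This horn and its reflection account for the whole mass (2), which proves Theorem 2(a). ∎

## 6. Balanced signs: four horns and the isotropic tail

Here $\tau=0$ and $\alpha<3/4$, so $w$ grows polynomially. Put $b_*=w/K_*$. Then $b_*^2=\varrho w$ and $\theta=o(b_*)$.

### 6.1. A variational formula

For a free parameter $\beta>0$, define
$$\Lambda_z(\beta)=\sum_{\rm hubs}kq_k\,\mathbb E\frac1{k^2\beta^2+|B_k^*|^2},\qquad f_z(\beta)=\frac12\sum_{\rm hubs}P_{\deg}(k)\,\mathbb E\log\Big(1+\frac{k^2\beta^2}{|B_k^*|^2}\Big).$$
The first function decreases in $\beta$ and the second increases. Writing $b_t$ for $b$, we have
$$R(z)=\int_0^1f_z(b_t)\,dt,\qquad t\Lambda_z(b_t)=1-\theta/b_t+o(1).\tag{17}$$

In each regime we shall show that, for $\beta\asymp b_*$,
$$\Lambda_z(\beta)=\bar\Lambda_z(\beta)+o(1),\qquad f_z(\beta)=\bar f_z(\beta)+o(b_*^2),\qquad \bar f_z(\beta)=p\int_0^\beta s\,\bar\Lambda_z(s)\,ds .\tag{18}$$
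The function $\bar\Lambda_z$ will be continuous, strictly decreasing to zero, and independent of $r$ after rescaling $z$ and $\beta$. We claim that (18) implies
$$R(z)=\max_{\beta\ge0}\Big\{\bar f_z(\beta)-\frac p2\beta^2\Big\}+o(\varrho w).\tag{19}$$

Let $\beta_t$ solve $t\bar\Lambda_z(\beta_t)=1$, with $\beta_t=0$ if there is no solution. Fix $\delta>0$.

- If $b_t\ge\beta_t+\delta b_*$ along a subsequence, then $\theta/b_t\to0$ while $\limsup t\Lambda_z(b_t)<1$.
- If $b_t\le\beta_t-\delta b_*$ along a subsequence, then $\liminf t\Lambda_z(b_t)>1$.

Both cases contradict (17). Hence $b_t=\beta_t+o(b_*)$, and the same argument gives $b_t=O(b_*)$ uniformly in $t$. Now $\beta_t$ maximises $t\bar f_z(\beta)-p\beta^2/2$, so the derivative of this maximum in $t$ is $\bar f_z(\beta_t)$. Integrating over $t$ proves (19).

To establish (18), we may discard the degrees $k>TK_*$ and let $T\to\infty$ at the end. Indeed, the termwise form of (8) gives, for every $A>0$,
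$$\mathbb E\frac1{A^2+|B_k^*|^2}\le\frac C{Ar},\qquad \mathbb E\log\Big(1+\frac{A^2}{|B_k^*|^2}\Big)\le\frac{CA}r .\tag{20}$$
These degrees thus contribute $O(T^{-\alpha})$ to both $\Lambda_z$ and $f_z/b_*^2$.

### 6.2. The isotropic tail: proof of Theorem 3(a)

For $\alpha<1/2$, the scale $K_*$ is polynomially smaller than $r^4$, and $w=r$. For $k\le TK_*$, we therefore have $\Phi_k=o(r^2)$ overwhelmingly. We may replace $B_k^*$ by $z$, since (8) controls the logarithm on the exceptional event. The sums become Riemann sums, and (18) holds throughout $\mathcal A$ with
$$\bar\Lambda_z(\beta)=C_1\int_0^\infty\frac{k^{-\alpha}\,dk}{k^2\beta^2+|z|^2}=\frac{C_1I\,\beta^{\alpha-1}}{|z|^{1+\alpha}},\qquad I=\frac\pi{2\cos(\pi\alpha/2)} .$$
Consequently $\bar f_z=p\beta^2\bar\Lambda_z/(1+\alpha)$. With $\nu=2(1+\alpha)/(1-\alpha)$, formula (19) gives
$$R(z)=\frac p\nu\,(C_1I)^{2/(1-\alpha)}|z|^{-\nu}+o(r^{-\nu}).$$

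By (7), the stars have mass $\mu_*(\mathcal A)=O(r^{-4(1+\alpha)})=o(r^{-\nu})$. Apply (10) with $\varphi(z)=\varphi_0(z/r)$. On the scale $r$, the measure $\mu$ is then asymptotic to the density
$$\frac{\nu p}{2\pi}\,(C_1I)^{2/(1-\alpha)}|z|^{-\nu-2}.$$
Summing over dyadic annuli proves both (3) and the uniformity of the argument. ∎

### 6.3. The four horns: proof of Theorem 3(c)

Let $1/2<\alpha<3/4$, so that $K_*=r^4$ and $1\ll w\ll r$. By symmetry we may take $x\asymp r$ and $y=O(w)$. We have
$$|B_k^*|^2=\frac{(\Phi_k-x^2+y^2)^2+4x^2y^2}{|z|^2}.$$

First consider $k<K_*/T$. On the event $|\Phi_k|<x^2/2$ we have $|B_k^*|\ge cr$, and the contribution to $\Lambda_z$ and $f_z/b_*^2$ is $O(w/r)$. On the complementary event, (7) improves (20) by a factor $(k/K_*)^{5/2}$, and the contribution is $O(T^{\alpha-5/2})$.

For $K_*/T\le k\le TK_*$, the functions of $\Phi_k$ being averaged are integrable peaks near $x^2$, of width $O(rw)=o(r^2)$. By (7), their integrals are simply multiplied by $\phi_k(x^2)$. This proves (18), with
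$$\bar\Lambda_z(\beta)=\pi xC_1\int_0^\infty\frac{k^{2-\gamma}\phi_k(x^2)}{\sqrt{k^2\beta^2+4y^2}}\,dk,$$
$$\bar f_z(\beta)=\pi xC_0\int_0^\infty k^{-\gamma}\phi_k(x^2)\Big(\sqrt{k^2\beta^2+4y^2}-2|y|\Big)dk .$$

Apply (10) and (19) with $\varphi=\varphi_1(x/r)\varphi_2(y/w)$. The term with $\partial_x^2\varphi$ is negligible. By (12), the second derivative of the term $-2|y|$ cancels the line mass $\mu_*$. What remains, at fixed $x$, is the measure $\partial_y^2V/2\pi$, where
$$V(y)=\max_{\beta\ge0}\Big\{\pi xC_0\int_0^\infty k^{-\gamma}\phi_k(x^2)\sqrt{k^2\beta^2+4y^2}\,dk-\frac p2\beta^2\Big\}.$$

For $y>0$, substitute $k=x^4/(2\varsigma^2u)$ and put $\lambda=x^4\beta/(4\varsigma^2y)$. Equation (13) gives
$$\bar\Lambda_z(\beta)=\frac{W(x)}y\,\chi_{\gamma-5/2}(\lambda).$$
The maximiser thus satisfies $\chi_{\gamma-5/2}(\lambda)=y/W(x)$ for $y<W(x)$, and $\lambda=0$ otherwise. Differentiating the maximum, the mass of $[-y,y]$ is
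$$V'(y)/\pi\sim\rho_*(x)\,\chi_{\gamma-1/2}(\lambda).$$
This is the stated profile. The four horns account for the whole mass (4), which completes the proof. ∎

## 7. Conclusion

We have determined the mass of the spectral tails of signed scale-free networks with $2<\gamma<3$, and their transverse profile whenever they widen polynomially. The only case omitted is $(\epsilon,\gamma)=(1/2,5/2)$. The divergence of the branching number at $\gamma=3$ does not by itself invalidate the single-defect count. The relevant transitions occur at $5/2$ and, for balanced signs, also at $11/4$. Below these values, a typical tail eigenvalue near the real axis has an imaginary part that grows as a power of its real part.

Our theorems describe where the mass of $\mu$ lies, and make no claim about its exact support or about eigenvectors. We have also not treated constant strengths or $|J_{ij}|\ne|J_{ji}|$, nor exchanged the limits $N\to\infty$ and $\eta\to0$ for real matrices with independent link signs.

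## Appendix A. Proof of Proposition 1

We use an averaging argument of Wegner type [19]. Take $\mathsf E=\eta$, and condition on everything except the strengths at node $i$. Then $B_i=z-\Sigma$, where $\Sigma$ is a quadratic form in the entries $\hat M_{ij}$.

Multiplying all these strengths by $e^s$ multiplies $\Sigma$ by $e^s$. By the bounded variation assumption, it changes their joint law by at most $Cc_i|s|$ in total variation. Hence $\log|\Sigma|$ falls in an interval of length $s$ with probability at most $Cc_is$, and so
$$\mathbb P(|B_i|\le s)\le C(1+c_i)\,s/|z| .$$
Since $h_i\le\min(1/\eta,1/|B_i|)$, we obtain
$$\frac1N\mathbb E\sum_ih_i\le\frac C{|z|}\log\Big(2+\frac{|z|}\eta\Big).$$
Integrating in $\eta$ proves (1), uniformly in $N$.

It follows that the logarithm is uniformly integrable at zero for the singular value distributions of $z-\hat M$. It is uniformly integrable at infinity because $\mathbb E\operatorname{tr}\hat M^\dagger\hat M=O(N)$. These distributions converge in probability by local convergence. Girko's lemma [20, Lemma 4.3] states that these two properties, for almost every $z$, imply convergence of the eigenvalue distribution to the measure with potential $U$.

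The same proof applies to the submatrix of light nodes. It also applies to the matrix with entries $S_i\sqrt{\xi_{ij}}$. That matrix is unitarily conjugate to the symmetric matrix with entries $S_i^{1/2}\sqrt{\xi_{ij}}\,S_j^{1/2}$, and on a tree the products $S_iS_j$ are independent fair signs. ∎

## Appendix B. Proof of Lemma 4

We repeatedly use Rosenthal's inequality [18]. For independent centred copies $X_j$ of $X$ and $n\ge2$,
$$\mathbb E\Big|\sum_{j\le k}X_j\Big|^n\le C_n\big[(k\,\mathbb E|X|^2)^{n/2}+k\,\mathbb E|X|^n\big].$$

### B.1. Light nodes are not resonant

Replace $\eta_0$ by a variable $\eta\in[r^{-20},r]$. In the spirit of the fractional moment method [21], fix $s<1$ close to one and put $\zeta=\mathbb E(|\mathbf g|-1)_+^s$. For a large fixed $n$, consider the bounds
$$u\le u_0:=r^{\kappa/2}(r^{-2}+K_0^{-1}),\qquad\zeta\le r^{-n}.\tag{21}$$
They hold at $\eta=r$, and $u$ and $\zeta$ are continuous in $\eta$. It suffices to show that (21) implies the same bounds with an extra factor $1/2$.

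*Hubs.* A node of minimal degree has $|\mathbf Q|\le Cr$ with probability at least $1/2$. Hence $a\ge\eta u\ge c\eta/r^2$. Since $\mathbb E[h;|\mathbf g|>2]\le\zeta/\eta$, we deduce that $\mathbb E[h;|\mathbf g|\le2]\ge a/2$.

Let $\mathbf Q_k'$ be $\mathbf Q_k$ with the first child omitted. At a hub, both vectors have norm at least one. Restricting to the event $\{\xi_1\le2,\ |\mathbf g_1|\le2\}$ gives
$$a\ge t\sum_{\rm hubs}kq_k\,\mathbb E\frac{\xi_1h_1}{|\mathbf Q_k|^2}\ge c\,a\,t\sum_{\rm hubs}kq_k\,\mathbb E|\mathbf Q_k'|^{-2}.$$
Also $|\mathbf Q_k'|\le(1+\xi_1|\mathbf g_1|)\,|\mathbf Q_k|$, and $\xi_1|\mathbf g_1|$ is independent of $\mathbf Q'_k$. Cancelling $a$, and then using Cauchy–Schwarz, we obtain
$$\mathbb E[|\mathbf g|^2;\text{hub}]\le C/K_0,\qquad \mathbb E[|\mathbf g|;\text{hub}]\le CK_0^{-(1+\alpha)/2}.\tag{22}$$

*Light nodes.* We have $K_0\tau\sqrt{u_0}\le Cr^{1-\kappa/4}$ and $K_0u_0\le Cr^{2-\kappa/2}$. Fix a small $\kappa'>0$. By Rosenthal's inequality, at a light node, overwhelmingly,
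$$\Big|\sum_j\sigma_j\xi_jg_j\,\mathbf 1_{|\mathbf g_j|\le2}\Big|\le|z|/8,\qquad\max_j\xi_j\le r^{\kappa'}.\tag{23}$$
Some child has $|\mathbf g_j|>2$ with probability at most $K_0\zeta$. Outside these events, $|B|\ge|z|/2$. Together with (22) and $|\mathbf g|\le r^{20}$, this gives
$$u\le C(r^{-2}+K_0^{-1})\le u_0/2 .$$

*The fractional moment.* Only light nodes with $|B|<1$ contribute to $\zeta$. The failure of (23) contributes $o(r^{-n})$. The event that two children have $|\mathbf g_j|>2$ contributes at most $r^{20}(K_0\zeta)^2=o(r^{-n})$.

In the remaining case, some child satisfies $\xi_j|g_j|\ge|z|/4$ and $|\mathbf g_j|\ge r^{1-\kappa'}/8$. Condition on everything except $\xi_j$. Since $\log\xi$ has a bounded density, the density of $\xi_j|g_j|$ is at most $C/r$ above $|z|/4$. As this variable changes, $B$ moves along a line at unit speed. The conditional expectation of $|B|^{-s}\mathbf 1_{|B|<1}$ on this event is therefore at most $C/r$. This case contributes at most
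$$\frac Cr\sum_{k\le K_0}kq_k\;\mathbb P\big(|\mathbf g|\ge r^{1-\kappa'}/8\big)\le Cr^{1-\kappa(1-\alpha)-s(1-\kappa')}\,\zeta .$$
This is $o(r^{-n})$ when $s$ is close enough to one and $\kappa'$ is small enough.

Thus (21) holds at $\eta=\eta_0$ for every $n$, which proves (i). From now on, exceptional events contribute $O(r^{-n})$ to all moments of $\mathbf g$.

### B.2. Concentration at hubs

By (i),
$$\mathbb E[h;\text{light}]\le Cr^{-2}(\eta_0+aK_0^{1-\alpha})=o(a)+O(\eta_0).\tag{24}$$
With (22), this gives $a\le CK_0^{-(1+\alpha)/2}$.

Suppose $\tau=0$, and let $v=\mathbb E|\mathbf g-(1/z,0)|^2$. Here $K_0\ge r^2$, so $u\le C/r^2$. For a node with $k$ children,
$$\mathbb E|\mathbf Q_k-(z,0)|^2\le C(\eta_0^2+ku+k^2a^2)\qquad\text{if it is light}.$$
Using (5) on light nodes and (22) on hubs, we find
$$v\le Cr^{-4}\big(K_0^{1-\alpha}r^{-2}+K_0^{2-\alpha}a^2\big)+C/K_0+CK_0^{-\alpha}r^{-2}\le C/K_0 .$$
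If $\tau>0$, part (i) gives $u\le C/K_0$ directly.

In either case, up to a deterministic $O(1)$ term, $\mathbf Q_k-\mathbf Q_k^0$ is a sum of $k$ independent centred vectors. Their moments of every order $n\ge2$ are $O(1/K_0)$. Rosenthal's inequality proves (ii).

By (ii), a retained hub has $h=(1+o(1))\,kb/|\mathbf Q_k^0|^2$ overwhelmingly. Combined with (24), this gives
$$a=(1+o(1))\,tb\Lambda+O(\eta_0).$$
Dividing by $b=a+\theta$ proves (iii).

### B.3. First moments

If $\tau=0$, then (8) and $|\mathbf Q_k^0|\ge1$ give $\mathbb E|\mathbf Q_k^0|^{-1}\le Cr^{-1}\log r$. This proves the first bound in (iv).

If $\tau>0$, then (i) and (22) give $\mathbb E|\mathbf g|\le C/r$. By (5),
$$\mathbb E[\,|g-1/z|;\text{light}\,]\le CK_0^{1-\alpha}/r^3=o(w/K_*).$$
Together with (22), this shows that $m\sim1/z$. Hence
$$|\mathbf Q_k^0|\ge\max\big\{1,\ c\,|k-z/(\tau m)|/r\big\},\qquad|z/(\tau m)|\asymp r^2 .$$
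Summing over $k$ proves the first bound in (iv) in this case too.

The bounds on $a$ and $m-1/z$ now follow from (ii), (24) and $|\mathbf g|\le1/|\mathbf Q|$. ∎

## Appendix C. Light nodes do not contribute to the tail

Let $\hat M_\ell$ be the submatrix of light nodes, and let $\mu^{\rm light}=\Delta U^{\rm light}/2\pi$. Apply Schur's inequality $\sum|\lambda_i(X)|^2\le\operatorname{tr}X^\dagger X$ to $X=\hat M_\ell^n$, and let $N\to\infty$ using Appendix A. Since the degrees are bounded by $K_0$, we obtain
$$\int|z|^{2n}\,d\mu^{\rm light}\le\mathbb E\|\hat M_\ell^n\delta_o\|^2,$$
where the right side refers to the infinite network.

Expand the right side as a sum over pairs of walks of length $n$, from $o$ to a common endpoint. Suppose the endpoint is at distance $l$, and that the walks use $e$ links off the path to it. Every link is traversed at least twice in total, so $l+e\le n$. A link off the path that is traversed exactly twice contributes $\mathbb E[\sigma\xi]=\tau$. When $\tau=0$, only terms with $l+2e\le n$ survive.

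The number of shapes of such pairs depends only on $n$. In the expected number of embeddings of a shape, a non-root node with $j\ge1$ children contributes at most
$$\sum_{k\le K_0}k^jq_k\le CK_0^{j-\alpha}.$$
A root with $j$ children contributes at most $K_0^j$. There are at least $l-1$ non-root nodes with children, so each shape contributes at most $C_nK_0^{1+(1-\alpha)l+e}$. It follows that
$$\int|z|^{2n}\,d\mu^{\rm light}\le C_nK_0\times\begin{cases}K_0^{\,n},&\tau>0,\\ \max\big\{K_0^{1/2},K_0^{1-\alpha}\big\}^n,&\tau=0.\end{cases}$$
In both cases the right side is at most $C_nr^{4+(2-c\kappa)n}$ for some $c>0$. By Markov's inequality, $\mu^{\rm light}(\mathcal A)$ is smaller than every power of $r$. ∎
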